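\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Consistency for\\ Integrated Conditional Estimation-Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many decision problems, the distribution of an uncertain parameter must be learned from contextual features. The \emph{integrated conditional estimation-optimization} (ICEO) method of Qi, Grigas, and Shen learns this distribution by minimizing the cost of the regularized decisions that it induces. Their main theorem states that the risk, the decisions, and the learned hypothesis are strongly consistent when the regularization vanishes. We give a short, self-contained proof. The optimization oracle is treated as a second parameter in a compact set, and all three conclusions follow by passing to the limit in the two optimality inequalities that define the method. The only tools are the strong law of large numbers and the Arzel\`a--Ascoli theorem. The proof uses fewer assumptions than the original and gives convergence of the decisions uniformly in the context.
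\end{abstract}

\section{Introduction}\label{sec:intro}

A decision-maker who faces uncertainty has to estimate a model from data and then optimize against it. In \emph{contextual stochastic optimization} (CSO), the model is the conditional distribution of a random parameter, such as demand, given features observed before the decision is made. The model can be fitted with a statistical criterion such as likelihood. It can also be fitted according to the cost of the decisions it leads to \citep{donti2017,elmachtoub2022}.

The integrated conditional estimation-optimization (ICEO) method of \citet{qgs}, henceforth QGS, takes the second route for convex costs. A hypothesis maps features to a probability vector, a regularized oracle maps that vector to a decision, and training minimizes the average realized cost. Theorem~1 of QGS shows that the method is consistent in risk, in decisions, and in the hypothesis as the sample grows and the regularization parameter $\rho$ tends to zero.

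The difficulty is that the oracle, and with it the loss function, changes with the sample size. QGS handle this through an intermediate family of population problems, one for each $\rho$. They show that these problems approach the unregularized problem, and that the empirical problems approach them uniformly in $\rho$. Both comparisons are made once for optimal values and again for optimal decisions.

We show that the intermediate problems can be skipped. The oracles lie in a compact set of functions, as do the hypotheses, so the oracle and the trained hypothesis converge together along a subsequence. Optimality of the oracle shows that its limit solves the unregularized problem exactly. Optimality of the trained hypothesis then shows that the limiting policy has the least possible risk. The three conclusions are read off from this one limit.

This note makes two contributions.
\begin{enumerate}
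\item We prove the whole consistency theorem (Theorem~\ref{thm:main}) in about a page, including its one lemma. The proof uses no result of QGS, and it cites no theorem on empirical processes, M-estimation, or parametric optimization.
\item We obtain stronger conclusions from weaker assumptions. The decisions converge uniformly in the context, and $\rho$ may depend on the data. No uniqueness or separation condition is needed for the regularized population problems. Almost-everywhere convergence of the decisions needs no uniqueness condition at all (Corollary~\ref{cor:decisions}). Either one of the two Lipschitz conditions that QGS impose on the oracle is enough (Proposition~\ref{prop:equi}).
\end{enumerate}

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:guarantees} states the results and compares them with those of QGS. Appendix~\ref{app:main} contains the complete proof of the consistency theorem. Appendix~\ref{app:extra} proves the two supplementary results, on which that proof does not depend.

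\subsection{Relevant Literature}\label{sec:literature}

The closest work is QGS, to whom the model and the theorem are due. All numbering and comparisons refer to the revised arXiv version of their paper, and we know of no proof of the theorem by other authors. Two of their ideas reappear here. They remark that their Lipschitz conditions make the oracles equicontinuous. They also identify a limit of the trained hypotheses by exhibiting a decision that is optimal both for that limit and for the true distribution, and our proof ends in the same way.

A second line of work is the classical theory of extremum estimators, from which our method comes. Consistency proofs based on a compact parameter space go back to \citet{wald1949}, and the subsequence argument in the form used here is familiar from \citet{jennrich1969}. \citet{dupacova1988} develop the theory for stochastic programs. Lemma~\ref{lem:lln} is the standard passage from pointwise convergence to convergence at a moving argument under equicontinuity; see \citet{newey1991} for general results of this kind. Indexing a criterion by a function-valued nuisance parameter is common in semiparametric estimation \citep{andrews1994}. Our contribution is to observe that, with the oracle in that role, the classical argument proves the entire ICEO theorem.

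A third line of work gives guarantees for related integrated methods. \citet{elmachtoub2023} obtain consistency in probability for a parametric model with a fixed oracle, taking uniform convergence and a well-separated optimum as assumptions. \citet{aubin2024} bound the excess risk of policies built on randomly perturbed combinatorial oracles. \citet{tan2026} give excess risk bounds for linear costs with a quadratic regularizer. The general estimation bounds in the last two papers scale inversely with the smoothing parameter, whereas the theorem considered here lets that parameter vanish at any rate.

\section{Contextual Stochastic Optimization and the ICEO Method}\label{sec:model}

We work in the setting of QGS. Decisions belong to a nonempty compact convex set $S\subset\bbR^d$. The feature vector $x\in\calX$ and the random parameter $\xi\in\{\tilde z_1,\dots,\tilde z_K\}$ have joint distribution $\calD$, and $x$ has marginal $\calD_x$. The costs $c_k(\cdot):=c(\cdot,\tilde z_k)$ are convex and continuous on $S$. (QGS also rely on continuity; their proof takes the costs to be Lipschitz.) For $p$ in the probability simplex $\Delta_K$, put
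\[
h(w,p):=\sum_{k=1}^K p_kc_k(w),\qquad W(p):=\argmin_{w\in S}h(w,p).
\]
Each set $W(p)$ is nonempty and closed. Let $f^*(x)\in\Delta_K$ be the conditional distribution of $\xi$ given $x$. The optimal decisions in context $x$ are then the points of $W(f^*(x))$.

\paragraph{Hypothesis Class.}
The class $\calH$ is a set of measurable maps $f:\calX\to\Delta_K$ that is compact in the sup-norm.

\paragraph{Regularized Oracle.}
Let $\phi:S\to[0,\infty)$ be strongly convex. For $\rho>0$, the oracle returns
\begin{equation}\label{eq:oracle}
w_\rho(p):=\argmin_{w\in S}\ \{h(w,p)+\rho\phi(w)\}.
\end{equation}
As in QGS, this minimizer is taken to exist, which is automatic when $\phi$ is continuous. It is unique by strong convexity.

\paragraph{Training Problem.}
Given a sample $\{(x_i,\xi_i)\}_{i=1}^n$, ICEO solves
\begin{equation}\label{eq:iceo}
\hat J^n_\rho:=\min_{f\in\calH}\ \frac1n\sum_{i=1}^n c\bigl(w_\rho(f(x_i)),\xi_i\bigr).\tag{ICEO-$\rho$}
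\end{equation}
We write $\hat f^n_\rho$ for any minimizer. One exists whenever $w_\rho$ is continuous, because the objective is then continuous on the compact set $\calH$.

\paragraph{Additional Notation.}
We write $\|\cdot\|$ for a fixed norm on $\bbR^d$ or $\bbR^K$, and $\|g\|_\infty$ for the supremum of $\|g(\cdot)\|$ over the domain of $g$. Convergence, closure, and compactness for functions always refer to $\|\cdot\|_\infty$. We set $\dist(w,A):=\inf_{u\in A}\|w-u\|$. ``Almost every $x$'' refers to $\calD_x$.

\section{Performance Guarantees}\label{sec:guarantees}

A \emph{policy} is a measurable map $\pi:\calX\to S$. Define its empirical risk, its expected risk, and the optimal risk by
\[
\hat R_n(\pi):=\frac1n\sum_{i=1}^n c(\pi(x_i),\xi_i),\qquad
R(\pi):=\bbE\bigl[c(\pi(x),\xi)\bigr],\qquad
J^*:=\bbE\Bigl[\min_{w\in S}h(w,f^*(x))\Bigr].
\]
Conditioning on $x$ gives $R(\pi)=\bbE[h(\pi(x),f^*(x))]$. So $R(\pi)-J^*$ is the expectation of a nonnegative optimality gap, and
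\begin{equation}\label{eq:bayes}
R(\pi)\ge J^*,\quad\text{with equality if and only if }\pi(x)\in W(f^*(x))\text{ for almost every }x.
\end{equation}
QGS define $J^*$ as $\min_{f\in\calH}R(w\circ f)$ for a selection $w(p)\in W(p)$. By \eqref{eq:bayes}, the two definitions agree when $f^*\in\calH$.

\subsection{Asymptotic Consistency}\label{sec:consistency}

Fix $\rho_0>0$. We use the following three conditions.

\begin{assumption}\label{as:all}\leavevmode
\begin{enumerate}[label=\Alph*.,ref=\theassumption.\Alph*]
\item\label{as:spec} (Correct specification.) $f^*\in\calH$.
\item\label{as:equi} (Equicontinuous oracles.) The family $\{w_\rho:0<\rho\le\rho_0\}$ is equicontinuous on $\Delta_K$.
\item\label{as:ident} (Identifiability.) If $f\in\calH$ and $W(f(x))\cap W(f^*(x))\ne\emptyset$ for almost every $x$, then $f=f^*$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Consistency of ICEO]\label{thm:main}
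Let $(x_i,\xi_i)_{i\ge1}$ be i.i.d.\ with distribution $\calD$, and let Assumptions~\ref{as:spec} and~\ref{as:equi} hold. There is an event of probability one on which the following hold for every sequence $\rho_n\in(0,\rho_0]$ with $\rho_n\to0$ and every choice of minimizers $\hat f_n:=\hat f^n_{\rho_n}$.
\begin{enumerate}[label=(\roman*)]
\item $\hat J^n_{\rho_n}\to J^*$.
\item Under Assumption~\ref{as:ident}, $\ \sup_{x\in\calX}\dist\bigl(w_{\rho_n}(\hat f_n(x)),W(f^*(x))\bigr)\to0$.
\item Under Assumption~\ref{as:ident}, $\ \|\hat f_n-f^*\|_\infty\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It takes a subsequence along which $(w_{\rho_n},\hat f_n)$ converges to a pair $(v,g)$. The definition of the oracle gives $v(p)\in W(p)$ for every $p$. Comparing $\hat f_n$ with $f^*$ in the training problem gives $R(v\circ g)\le R(v\circ f^*)=J^*$. Then \eqref{eq:bayes} and identifiability force $g=f^*$.

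To see that Theorem~\ref{thm:main} contains Theorem~1 of QGS, we list their assumptions, with the prefix Q added to their labels.
\begin{itemize}[leftmargin=4em,itemsep=1pt]
\item[Q1.A] $f^*\in\calH$.
\item[Q1.B] $\calH$ has finite bracketing numbers in the sup-norm.
\item[Q1.C] Assumption~\ref{as:ident} holds, together with a uniqueness condition on the minimizer $f^*_\rho$ of $R(w_\rho\circ f)$ over $\calH$.
\item[Q2.A] $\|w_\rho(p)-w_{\rho'}(p)\|\le L|\rho-\rho'|$ for all $p\in\Delta_K$ and $\rho,\rho'\in(0,\rho_0]$.
\item[Q2.B] $\|w_\rho(p)-w_\rho(q)\|\le L_w\|p-q\|$ for all $p,q\in\Delta_K$ and $\rho\in(0,\rho_0]$.
\item[Q2.C] The policy $w_\rho\circ f^*_\rho$ is a well-separated minimizer of the risk, uniformly in $\rho$.
\end{itemize}
QGS prove (i) under Q1.A, Q1.B, Q2.A, and Q2.B. Under all six conditions they prove (iii), and they prove (ii) for almost every $x$ in place of the supremum. Now Q1.A is Assumption~\ref{as:spec}, Q2.B immediately implies Assumption~\ref{as:equi}, and Q1.C includes Assumption~\ref{as:ident}. Each of their conclusions therefore follows from Theorem~\ref{thm:main}. Since a single event serves all sequences $\rho_n\to0$, these parameters may also be chosen from the data.

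The saving in the proof comes from never introducing $f^*_\rho$. To relate $f^*_\rho$ to $f^*$, QGS use Berge's maximum theorem, dominated convergence, and Fatou's lemma. To relate $\hat f^n_\rho$ to $f^*_\rho$, they construct brackets for the composite loss class and apply a bracketing Glivenko--Cantelli theorem. They then invoke Theorem~5.7 of \citet{vaart2000} and obtain uniformity in $\rho$ by a separate contradiction argument. Here one application of the Arzel\`a--Ascoli theorem and one elementary lemma replace all of these steps.

\subsection{The Role of the Assumptions}\label{sec:assumptions}

Identifiability serves to recover $f^*$. The decisions converge without it.

\begin{corollary}[Decisions without Identifiability]\label{cor:decisions}
Under Assumptions~\ref{as:spec} and~\ref{as:equi}, there is a nonrandom set $\calX_0\subseteq\calX$ with $\calD_x(\calX_0)=1$ such that, on the event of Theorem~\ref{thm:main} and for all $\rho_n$ and $\hat f_n$ as in that theorem,
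\[
\sup_{x\in\calX_0}\dist\bigl(w_{\rho_n}(\hat f_n(x)),W(f^*(x))\bigr)\to0.
\]
\end{corollary}

Thus part (ii) of the theorem of QGS holds without Q1.C and Q2.C. Next, only one of their two Lipschitz conditions is needed.

\begin{proposition}[Sufficient Conditions for Equicontinuity]\label{prop:equi}
Each of Q2.A and Q2.B, on its own, implies Assumption~\ref{as:equi}.
\end{proposition}

Both results are proved in Appendix~\ref{app:extra}. Assumption~\ref{as:equi} is still a real restriction. The following one-item newsvendor problem shows that it can fail for piecewise linear costs, and that it cannot be deleted from Theorem~\ref{thm:main}.

\begin{example}[Newsvendor with a Tie]
Let $x$ be uniform on $[0,1]$, and let the centered demand $\xi$ be uniform on $\{-1,1\}$ and independent of $x$. Take $S=[-1,1]$, $c(w,\xi)=|w-\xi|=1-w\xi$, and $\phi(w)=w^2/2$. Identify a distribution on $\{-1,1\}$ with its mean $m$, so that $w_\rho(m)$ is the projection of $m/\rho$ onto $[-1,1]$. Let $\calH$ consist of all $1$-Lipschitz maps $[0,1]\to[-1,1]$. This class is compact and contains $f^*\equiv0$, and $J^*=1$.

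Set $\rho_n=n^{-4}$. The probability that two of $x_1,\dots,x_n$ are within $2\rho_n$ of each other is at most $4\rho_n\binom n2\le2n^{-2}$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $n$. For every other $n$, interpolate the values $f(x_i)=\rho_n\xi_i$ linearly and extend by constants at both ends. Then $f\in\calH$ and $w_{\rho_n}(f(x_i))=\xi_i$ for all $i\le n$. Hence, almost surely, $\hat J^n_{\rho_n}=0$ for all large $n$, and (i) fails.
\end{example}

\section{Conclusion}

The consistency of ICEO follows from the classical compactness argument for extremum estimators once the oracle is included among the parameters. One subsequential limit yields the convergence of the risk, the decisions, and the hypothesis. The regularized population problems play no role, and neither do the assumptions made about them. A remaining question is to characterize the hypothesis classes for which consistency holds at every rate of vanishing regularization when the oracles are not equicontinuous.

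\begin{thebibliography}{99}\small

\bibitem[Andrews(1994)]{andrews1994}
Andrews DWK (1994) Asymptotics for semiparametric econometric models via stochastic equicontinuity. \emph{Econometrica} 62(1):43--72.

\bibitem[Aubin-Frankowski et~al.(2024)]{aubin2024}
Aubin-Frankowski PC, De Castro Y, Parmentier A, Rudi A (2024) Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200.

\bibitem[Donti et~al.(2017)]{donti2017}
Donti PL, Amos B, Kolter JZ (2017) Task-based end-to-end model learning in stochastic optimization. \emph{Advances in Neural Information Processing Systems} 30.

\bibitem[Dupa\v{c}ov\'a and Wets(1988)]{dupacova1988}
Dupa\v{c}ov\'a J, Wets R (1988) Asymptotic behavior of statistical estimators and of optimal solutions of stochastic optimization problems. \emph{Annals of Statistics} 16(4):1517--1549.

\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub2022}
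Elmachtoub AN, Grigas P (2022) Smart ``predict, then optimize''. \emph{Management Science} 68(1):9--26.

\bibitem[Elmachtoub et~al.(2023)]{elmachtoub2023}
Elmachtoub AN, Lam H, Zhang H, Zhao Y (2023) Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

\bibitem[Jennrich(1969)]{jennrich1969}
Jennrich RI (1969) Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics} 40(2):633--643.

\bibitem[Newey(1991)]{newey1991}
Newey WK (1991) Uniform convergence in probability and stochastic equicontinuity. \emph{Econometrica} 59(4):1161--1167.

\bibitem[Qi et~al.(2021)]{qgs}
Qi M, Grigas P, Shen ZJM (2021) Integrated conditional estimation-optimization. arXiv:2110.12351. Journal version in \emph{Operations Research}, doi:10.1287/opre.2023.0427.

\bibitem[Tan et~al.(2026)]{tan2026}
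Tan C, Mao Y, Wang S, Xu H (2026) Integrated learning and robust optimization. arXiv:2608.08718.

\bibitem[van~der Vaart(2000)]{vaart2000}
van der Vaart AW (2000) \emph{Asymptotic Statistics} (Cambridge University Press).

\bibitem[Wald(1949)]{wald1949}
Wald A (1949) Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20(4):595--601.

\end{thebibliography}

\newpage
\appendix

\section{Lemma and Proof for Section~\ref{sec:consistency}}\label{app:main}

We use two textbook results. The strong law of large numbers says that averages of bounded i.i.d.\ real random variables converge almost surely to their mean. The Arzel\`a--Ascoli theorem says that the uniform closure of an equicontinuous family of maps between compact metric spaces is a compact set of continuous maps.

\begin{lemma}\label{lem:lln}
Let $\Pi$ be a compact set of policies. There is an event of probability one on which the following holds: whenever $\pi_n\to\pi$ in $\Pi$ along a subsequence of the integers, $\hat R_n(\pi_n)\to R(\pi)$ along that subsequence.
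\end{lemma}

\begin{proof}
Let $\Pi_0$ be a countable dense subset of $\Pi$. By the strong law, with probability one $\hat R_n(\pi')\to R(\pi')$ for all $\pi'\in\Pi_0$. We work on this event.

Let $\omega(\delta)$ be the supremum of $|c_k(u)-c_k(u')|$ over all $k$ and all $u,u'\in S$ with $\|u-u'\|\le\delta$. The costs are uniformly continuous, so $\omega(\delta)\to0$ as $\delta\to0$. Given $\delta>0$, choose $\pi'\in\Pi_0$ with $\|\pi-\pi'\|_\infty<\delta$. For large $n$ in the subsequence we also have $\|\pi_n-\pi'\|_\infty<\delta$, and so
\[
|\hat R_n(\pi_n)-R(\pi)|\ \le\ \omega(\delta)+|\hat R_n(\pi')-R(\pi')|+\omega(\delta).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Compactness.}
Let $\calV$ be the closure of $\{w_\rho:0<\rho\le\rho_0\}$. By Assumption~\ref{as:equi} and the Arzel\`a--Ascoli theorem, $\calV$ is a compact set of continuous maps $\Delta_K\to S$. Composition is continuous on $\calV\times\calH$, because
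\[
\|v'\circ f'-v\circ f\|_\infty\le\|v'-v\|_\infty+\|v\circ f'-v\circ f\|_\infty
\]
and $v$ is uniformly continuous. Hence $\Pi:=\{v\circ f:v\in\calV,\ f\in\calH\}$ is a compact set of policies. Fix a sample path in the event that Lemma~\ref{lem:lln} provides for $\Pi$, and fix any $\rho_n$ and $\hat f_n$ as in the theorem.

Each of (i)--(iii) asserts the convergence of a real sequence to a given limit. It therefore suffices to find, within every subsequence, a further subsequence along which the assertions hold. By compactness, we can choose the further subsequence so that
\[
w_{\rho_n}\to v\in\calV\qquad\text{and}\qquad \hat f_n\to g\in\calH.
\]
All limits below are taken along it. In particular, $w_{\rho_n}\circ\hat f_n\to v\circ g$ and, since $f^*\in\calH$, also $w_{\rho_n}\circ f^*\to v\circ f^*$ in $\Pi$.

\medskip\noindent\emph{Step 2: Optimality of the oracle.}
For all $p\in\Delta_K$ and $u\in S$, the definition \eqref{eq:oracle} and $\phi\ge0$ give
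\[
h(w_{\rho_n}(p),p)\le h(u,p)+\rho_n\phi(u).
\]
In the limit, $h(v(p),p)\le h(u,p)$. Thus
\begin{equation}\label{eq:selection}
v(p)\in W(p)\qquad\text{for every }p\in\Delta_K,
\end{equation}
and $R(v\circ f^*)=J^*$ by \eqref{eq:bayes}.

\medskip\noindent\emph{Step 3: Optimality of the hypothesis.}
Since $f^*$ is feasible in the training problem, we have $\hat J^n_{\rho_n}=\hat R_n(w_{\rho_n}\circ\hat f_n)\le\hat R_n(w_{\rho_n}\circ f^*)$. Applying Lemma~\ref{lem:lln} to both sides and using \eqref{eq:bayes} gives
\begin{equation}\label{eq:sandwich}
J^*\ \le\ R(v\circ g)\ =\ \lim\hat J^n_{\rho_n}\ \le\ R(v\circ f^*)\ =\ J^*.
\end{equation}
Equality holds throughout, which proves (i).

By \eqref{eq:sandwich} and \eqref{eq:bayes}, $v(g(x))\in W(f^*(x))$ for almost every $x$. By \eqref{eq:selection}, $v(g(x))\in W(g(x))$ for every $x$. Assumption~\ref{as:ident} therefore gives $g=f^*$, which proves (iii). Finally, $g=f^*$ and \eqref{eq:selection} give $v(g(x))\in W(f^*(x))$ for \emph{every} $x$, so
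\[
\sup_{x\in\calX}\dist\bigl(w_{\rho_n}(\hat f_n(x)),W(f^*(x))\bigr)\ \le\ \|w_{\rho_n}\circ\hat f_n-v\circ g\|_\infty\ \to\ 0.
\]
This proves (ii).
\end{proof}

\section{Supplementary Proofs for Section~\ref{sec:assumptions}}\label{app:extra}

\begin{proof}[Proof of Corollary~\ref{cor:decisions}]
With $\Pi$ as above, let $\Pi^*:=\{\pi\in\Pi:R(\pi)=J^*\}$. As a subset of a compact metric space, $\Pi^*$ has a countable dense subset. By \eqref{eq:bayes}, there is a set $\calX_0$ of full measure on which every policy in this countable subset satisfies $\pi(x)\in W(f^*(x))$. The sets $W(f^*(x))$ are closed, so the same holds on $\calX_0$ for every $\pi\in\Pi^*$. The set $\calX_0$ does not depend on the data.

Now pass to subsequences as in the proof of Theorem~\ref{thm:main}. The derivation of \eqref{eq:sandwich} did not use Assumption~\ref{as:ident}, so $v\circ g\in\Pi^*$. The supremum in the corollary is therefore at most $\|w_{\rho_n}\circ\hat f_n-v\circ g\|_\infty$, which tends to zero.
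\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equi}]
The claim for Q2.B is immediate. For Q2.A we start from the standard strong convexity estimate, which also underlies Proposition~2 of QGS. Let $\sigma>0$ be the strong convexity constant of $\phi$, and let $\bar c:=\max_{k}\max_{w\in S}|c_k(w)|$. Put $u=w_\rho(p)$ and $u'=w_\rho(q)$. Optimality and strong convexity give
\[
h(u',p)+\rho\phi(u')-h(u,p)-\rho\phi(u)\ \ge\ \frac{\rho\sigma}{2}\|u-u'\|^2,
\]
and the same inequality holds with $(u,p)$ and $(u',q)$ exchanged. Adding the two yields
\begin{equation}\label{eq:holder}
\rho\sigma\|u-u'\|^2\ \le\ \sum_{k=1}^K(p_k-q_k)\bigl(c_k(u')-c_k(u)\bigr)\ \le\ 2\bar c\,\|p-q\|_1.
\end{equation}
Fix $r\in(0,\rho_0]$. For any $\rho\in(0,\rho_0]$, set $\rho':=\max\{\rho,r\}$. Then $\|w_\rho-w_{\rho'}\|_\infty\le Lr$ by Q2.A, and applying \eqref{eq:holder} at $\rho'$ gives
\[
\|w_\rho(p)-w_\rho(q)\|\ \le\ 2Lr+\sqrt{\frac{2\bar c\,\|p-q\|_1}{r\sigma}}.
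\]
The right side does not depend on $\rho$. Choosing first $r$ and then $\|p-q\|_1$ small proves equicontinuity.
\end{proof}

\end{document}
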